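# An Asymptotically Optimal Oracle Inequality for Block Thresholding with Unknown Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the estimation of $n$ independent normal means with known common variance under squared error. Cai's block projection oracle inequality charges $\min(s,\,4.50524L)$ for a prescribed block of length $L=\log n$ and energy $s$, in units of the noise variance. We show that, for every length $L$, the asymptotically correct charge is

$$\rho=\frac{sL}{s+L}+\frac{s^2}{s+L}\,P\big(\chi^2_L(s)\le L+t\big),\qquad t-L\log(1+t/L)=2\log n .$$

One estimator attains the sum of these charges simultaneously for all partitions into intervals, or into boxes in any fixed dimension. The errors are a factor $1+o(1)$, a term $O(\log(1+\rho))$ for each block of energy above $\log n$, and a total remainder $o(1)$. Conversely, even when the partition is known, no oracle inequality with bounded remainder can lower the charge by more than a factor $1-o(1)$ and an additive constant. As a consequence, the best constant in Cai's inequality is $3.50524\ldots-(4.0026\ldots+o(1))\sqrt{\log\log n/\log n}$, and both terms are attained without knowledge of the blocks.

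**Keywords:** Block Thresholding; Oracle Inequality; Adaptivity; Minimax Risk; Wavelet.

**AMS Subject Classification:** Primary 62G05, Secondary 62C20, 62G20.

## 1 Introduction

Block thresholding estimates wavelet coefficients in groups, so that neighboring coefficients share the evidence that a signal is present (Hall, Kerkyacharian and Picard (1998)). Cai (1998) based the method on an oracle inequality. His BlockJS estimator uses fixed blocks of length $\log n$. Its risk is at most $\lambda_*=4.50524\ldots$ times that of an oracle who keeps or discards each block, plus twice the noise variance.

Later work has relaxed the choice of blocks or strengthened the oracle. Cai and Silverman (2001) use overlapping blocks. Cavalier and Tsybakov (2001) mimic ideal linear shrinkage on long prescribed blocks. The SureBlock estimator of Cai and Zhou (2009) selects one common length and threshold from the data. Its inequality for the block thresholding oracle has a remainder of order $n^{3/4}(\log n)^{5/2}$ in total squared error.

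General aggregation theorems apply to arbitrary partitions (Leung and Barron (2006), Dalalyan and Salmon (2012), Bellec (2018)). Their bounds charge a multiple of $\log n$ for every retained block, however strong it is. For example, the Leung–Barron bound gives the constant $5+o(1)$ at length $\log n$.

Sharp results are known at the two ends of the range of lengths. For single coordinates, Donoho and Johnstone (1994) showed that the factor $2\log n$ is optimal, and Johnstone (1994) studied the second order term of the sparse minimax risk. For very long blocks the James–Stein rule is asymptotically ideal; see Donoho and Johnstone (1995) and Donoho, Johnstone and Montanari (2013). In testing problems, scanning over unknown intervals is known to be possible without first order loss (Arias-Castro, Donoho and Huo (2005), Kou and Walther (2019)).

In the present paper we determine the asymptotically smallest right-hand side of a block oracle inequality, as a function of the length and the energy of each block. A block below a detection level costs its whole energy. A block above that level costs only the risk of ideal linear shrinkage, and nothing is paid to first order for locating it. We construct one estimator that attains this bound for all partitions into intervals or boxes, with lengths that may vary within a partition. The upper and lower bounds agree to first order whenever the cost of a block tends to infinity, including in the transition between the two cases. We also find the best constant relative to the block projection oracle. It is obtained to first order for all lengths, and to second order for lengths up to $6.5\log n$.

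Section 2 fixes the wavelet notation. Section 3 states the oracle inequality and defines the estimator, and Section 4 applies it to function estimation. Section 5 gives the lower bound, and Section 6 the best constants. Section 7 discusses the limits of the results. All proofs are in Section 8.

## 2 Wavelets

Fix a periodized orthonormal wavelet basis of $L_2[0,1]$, and let $n=2^J$. Number the basis functions $\varphi_1,\varphi_2,\ldots$ from coarse to fine levels, and from left to right within a level. The first $n$ of them span the levels below $J$.

Observing $f$ in white noise of level $\epsilon n^{-1/2}$ is the same as observing its coefficients $\theta_i=\langle f,\varphi_i\rangle$ with independent $N(0,\epsilon^2/n)$ errors. A run of neighboring coefficients is then an interval of indices. For images the natural groups are rectangles, so we treat the normal mean problem in any fixed dimension.

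## 3 Oracle Inequality

A *box* in $\mathbb Z^d$ is a product of $d$ finite intervals. Let $\Omega$ be a box with $n$ points, and suppose that we observe

$$y_i=\theta_i+\sigma z_i,\qquad i\in\Omega, \tag{1}$$

where the $z_i$ are i.i.d. $N(0,1)$ and $\sigma$ is known. The risk is the total squared error $E\|\hat\theta-\theta\|^2$. The *energy* of a set $B$ is $s_B=\|\theta_B\|^2/\sigma^2$. The positive constants $c$, $C$ and $n_0$ depend only on $d$ unless we say otherwise, and may change from line to line.

### 3.1 Block Projection Oracle

Take $d=1$ and a fixed partition into blocks of length $L$. An oracle who keeps or discards each block has risk $\sigma^2\sum_B(s_B\wedge L)$. For $L=\log n$, Theorem 1 of Cai (1998) states that the rule $\hat\theta_B=(1-\lambda_*L\sigma^2/\|y_B\|^2)_+\,y_B$ satisfies

$$E\|\hat\theta-\theta\|^2\le\sigma^2\Big\{\sum_B(s_B\wedge\lambda_*L)+2\Big\}\le\sigma^2\Big\{\lambda_*\sum_B(s_B\wedge L)+2\Big\}, \tag{2}$$

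where $\lambda_*>1$ solves $\lambda-\log\lambda=3$.

### 3.2 An Oracle That Chooses the Partition

For an integer $L\ge1$, let $t=t_n(L)$ be the positive solution of

$$t-L\log(1+t/L)=2\log n .$$

For $L=\log n$ this gives $t=(\lambda_*-1)L$. Let $\chi^2_L(s)$ denote a noncentral chi-square variable with mean $L+s$, and define

$$\rho_n(L,s)=\frac{sL}{s+L}+\frac{s^2}{s+L}\,P\big(\chi^2_L(s)\le L+t_n(L)\big). \tag{3}$$

The first term is the risk of the best linear shrinkage of the block. The second is the gain of that shrinkage over the zero estimate, multiplied by the probability that the block is not detected. Put also

$$\Lambda_n(L,s)=\log\big(1+(L\wedge\log n)\big)\,\mathbf 1\{s>\log n\}.$$

**Theorem 1 (Oracle Inequality).** *In model (1) with $n\ge n_0$, let $\hat\theta^*$ be the estimator of Section 3.3. For every $\theta$ and every partition $\mathcal P$ of $\Omega$ into boxes,*

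$$E\|\hat\theta^*-\theta\|^2\le\sigma^2\sum_{B\in\mathcal P}\Big\{(1+\eta_n)\,\rho_n(|B|,s_B)+C\Lambda_n(|B|,s_B)\Big\}+\eta_n\sigma^2, \tag{4}$$

*where $\eta_n=C(\log n)^{-1/8}$.*

The estimator does not depend on $\mathcal P$, so the partition may be chosen to suit $\theta$. Since $\rho_n\ge(s\wedge L)/2$, we have $\Lambda_n\le\log(1+2\rho_n)$.

**Remark.** Let $L\sim\log n$ and $s=xL$ with $x$ fixed. The law of large numbers gives the following limits per coordinate.

| | $x<\lambda_*-1$ | $x>\lambda_*-1$ |
|---|---|---|
| First bound in (2) | $x$ | $x\wedge\lambda_*$ |
| Actual risk of BlockJS | $x$ | $\{x+(\lambda_*-1)^2\}/(1+x)$ |
| Bound (4) | $x$ | $x/(1+x)$ |

Thus (4) improves on the actual risk of BlockJS, even on the partition that BlockJS uses. The ratio tends to $\lambda_*$ as $x\downarrow\lambda_*-1$.

### 3.3 The Estimator

By scaling, take $\sigma=1$. Set

$$\ell=\log n,\qquad w=\ell^{-1/4},\qquad M=\lceil\ell^4\rceil,\qquad V=M^d,\qquad r_L=\sqrt{L+t_n(L)} .$$

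Let $\omega(x)$ equal $0$ for $x\le1$, $\sin^2(\pi(x-1)/2)$ for $1\le x\le2$, and $1$ for $x\ge2$.

A *window* is a box $W\subset\Omega$ with all sides at most $M$. It contains at most $V^2$ boxes, so choosing blocks inside a window is cheap. The number $\log n$ has to be paid only in deciding whether the window contains any signal. Steps 1–3 define an estimator of $\theta_W$ from $y_W$.

**Step 1: mix over blocks.** Fix a set $A\subset W$, whose points we call *anchors*. A *model* $m$ is a possibly empty family of disjoint boxes in $W$, each with a label. The label is a number in $\{1/V,2/V,\ldots,1\}$ or a star. A star is allowed only on a box that meets $A$.

The model defines shrinkage factors $a_i^m$. They equal the label on a numbered box, $1$ on a starred box, and $0$ elsewhere. The weight $\nu_A(m)$ is the product of

- $V^{-3}$ for each numbered box,
- $2^{-d-1}|B|^{-3}$ for each starred box $B$,
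- $1/2$ for each anchor that lies in no box of the model.

Define

$$G_m(y)=\sum_{i\in W}\{a_i^m(2-a_i^m)y_i^2-2a_i^m\},\qquad \delta^A_i(y)=y_i\,\frac{\sum_m a_i^m\,\nu_A(m)e^{G_m(y)/8}}{\sum_m\nu_A(m)e^{G_m(y)/8}} .$$

These are exponential weights in the sense of Leung and Barron (2006) and Dalalyan and Salmon (2012).

**Step 2: use large observations as anchors.** Put

$$\tilde\delta=\sum_{A\subset W}p_A\,\delta^A,\qquad p_A=\prod_{i\in A}\omega(w|y_i|)\prod_{i\in W\setminus A}\{1-\omega(w|y_i|)\}.$$

This step spares a short block of high energy the cost $\log V$ of its position in the window.

**Step 3: threshold the window.** Put

$$g(y)=\max_{B\subset W}\big(\|y_B\|-r_{|B|}\big),\qquad \delta_W=\omega(g/w)\,\tilde\delta,$$

where the maximum is over boxes.

**Step 4: average over shifts.** For each $u\in\{0,\ldots,M-1\}^d$, divide $\Omega$ into windows by the grid of cubes of side $M$ shifted by $u$, and apply $\delta_W$ in each window. Let $\hat\theta^*$ be the average of these $V$ estimators. Averaging over shifts is a device of Coifman and Donoho (1995).

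## 4 Wavelet Shrinkage via the Oracle Inequality

In the setting of Section 2, apply $\hat\theta^*$ to the first $n$ coefficients, with $d=1$ and $\sigma^2=\epsilon^2/n$. Let $\hat f^*=\sum_{i\le n}\hat\theta_i^*\varphi_i$.

**Theorem 2.** *Let $n\ge n_0$. For every $f\in L_2[0,1]$ and every partition of $\{1,\ldots,n\}$ into intervals, $E\|\hat f^*-f\|_2^2$ is at most the right-hand side of (4) plus $\sum_{i>n}\theta_i^2$. If $f=0$, then $P(\hat f^*=0)\to1$.*

By Lemma 1(d) below, each summand in (4) is at most $C\{s_B\wedge(|B|+\log n)\}$. A bound of this form is all that Cai's proofs for Besov bodies require (his Theorems 6 and 7), so $\hat f^*$ has the same global rates. Those rates are known. What Theorem 2 adds is the sharp bound at each individual $f$, with blocks fitted to that function.

## 5 Optimality of the Procedure

Let $B_1,\ldots,B_N$ be disjoint sets of $L$ indices, where $N=\lfloor n/L\rfloor$. Let $\Theta(L,s)$ consist of the vectors that are supported on one of these sets and have energy $s$.

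**Theorem 3.** *For $n\ge n_0$, $1\le L\le n$ and $s\ge0$,*

$$\inf_{\hat\theta}\sup_{\theta\in\Theta(L,s)}E\|\hat\theta-\theta\|^2\ge\sigma^2\{(1-\eta_n)\rho_n(L,s)-1\},$$

*where $\eta_n=C(\log n)^{-1/8}$. The estimators may depend on $s$ and on the sets $B_j$.*

Suppose that some estimator satisfies $E\|\hat\theta-\theta\|^2\le\sigma^2\{\sum_j\phi(s_{B_j})+R\}$ for all $\theta$ supported on $\bigcup_jB_j$, where $\phi(0)=0$. Theorem 3 gives

$$\phi(s)\ge(1-\eta_n)\rho_n(L,s)-1-R\qquad\text{for every }s .$$

In this sense $\rho_n$ is the smallest possible charge at all energies at once. When the $B_j$ are intervals, Theorems 1 and 3 also show that the minimax risk over $\Theta(L,s)$ is $(1+o(1))\sigma^2\rho_n(L,s)$ along every sequence with $n\to\infty$ and $\rho_n(L,s)\to\infty$. The estimator $\hat\theta^*$ attains it without knowing $L$, $s$ or the blocks.

For blocks of bounded cost, ignorance of the partition does have a price.

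**Proposition 1.** *Let $d=1$. No sequence of estimators satisfies (4), for all $\theta$ and $\mathcal P$, with the terms $\Lambda_n$ deleted and with any sequence $\eta_n\to0$.*

## 6 Block Size and the Best Oracle Constant

Let $B_1,\ldots,B_N$ be as in Section 5. Let $K_n(L)$ be the infimum of the numbers $K$ for which some estimator, knowing these blocks, satisfies

$$E\|\hat\theta-\theta\|^2\le\sigma^2\Big\{K\sum_j(s_{B_j}\wedge L)+2\Big\}$$

for all $\theta$ supported on $\bigcup_jB_j$.

**Theorem 4.** *For $n\ge n_0$ there are numbers $K_n^*(L)$ such that, for all $\theta$ and all partitions $\mathcal P$ into boxes,*

$$E\|\hat\theta^*-\theta\|^2\le\sigma^2\Big\{\sum_{B\in\mathcal P}K_n^*(|B|)\,(s_B\wedge|B|)+\eta_n\Big\}.$$

*Both $K_n(L)$ and $K_n^*(L)$ have the following expansions as $n\to\infty$, where $t=t_n(L)$.*

*(i) Uniformly in $1\le L\le n$, they equal $(1+o(1))\max(1,t/L)$.*

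*(ii) Fix $\gamma<2/(1-\log2)=6.517\ldots$. Uniformly in $1\le L\le\gamma\log n$, they equal*

$$\frac1L\Big\{t-(1+o(1))\sqrt{(2L+4t)\log\log n}\Big\}.$$

For $L=\lfloor\log n\rfloor$ the best constant is therefore

$$\lambda_*-1-\big(\sqrt{4\lambda_*-2}+o(1)\big)\sqrt{\frac{\log\log n}{\log n}},\qquad\sqrt{4\lambda_*-2}=4.0026\ldots$$

For a known partition, the first order upper bound $\lambda_*-1$ is implicit in inequality (41) of Cai (1998). For $L=1$, part (i) recovers the factor $2\log n$ of Donoho and Johnstone (1994).

## 7 Discussion

The optimality proved here is among bounds that depend on a block through its length and energy. Bounds that use finer information about a block can be smaller. Proposition 1 shows that some extra term is needed in (4), but we do not know whether it must grow like $\Lambda_n$.

The results are asymptotic, and $\eta_n$ decreases slowly. On blocks of small energy, (4) carries a factor $1+\eta_n$ that is absent from the first bound in (2). The estimator is explicit but much more expensive to compute than BlockJS. We make no claim about its numerical performance or its risk at a point.

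## 8 Proofs

Throughout, $\sigma=1$ and $n$ is large. For given $L$ and $s$ write $t=t_n(L)$, $r=r_L$, $\Lambda=\Lambda_n(L,s)$, and

$$t^\pm=(r\pm2w)^2-L,\qquad F^\pm=P(\chi_L^2(s)\le L+t^\pm),$$

$$q=\frac{sL}{s+L},\qquad D^\pm=\frac{s^2}{s+L}F^\pm,\qquad\rho^\pm=q+D^\pm .$$

A subscript $B$ means that $(L,s)=(|B|,s_B)$. We have

$$\rho^-\le\rho_n\le\rho^+,\qquad sF^\pm\le\rho^\pm\le s,\qquad (s\wedge L)/2\le q\le s\wedge L .$$

The variance of $\chi^2_L(s)$ is $2L+4s$.

**Lemma 1.** *The following hold for all $L\ge1$ and $s\ge0$.*

*(a) $2\ell\le t^2/(t+L)\le4\ell$. Hence $t\ge2\ell$, $r^2\le2L+5\ell$ and $|t^\pm-t|\le8wr\le C\ell^{-3/4}t$.*

*(b) $P(\chi_L^2\ge(r+w)^2)\le n^{-1}e^{-\ell^{1/4}}$ and $P(\chi^2_L\ge(r-2w)^2)\ge c\,r^{-2}n^{-1}e^{\ell^{1/4}}$.*

*(c) If $s\le\ell$, then $F^-\ge1-16/\ell$.*

*(d) $D^++\Lambda\le C(s\wedge\ell)$. If $L\ge\ell^2$, then also $D^++\Lambda\le C\ell^{-1/2}q$.*

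*(e) $\rho^+-\rho^-\le C\ell^{-1/8}\rho^+$.*

*Proof.* (a) The number $x-\log(1+x)=\int_0^xu(1+u)^{-1}du$ lies between $x^2/(2(1+x))$ and $x^2/(1+x)$. Take $x=t/L$.

(b) Let $H(u)=\{u^2-L-L\log(u^2/L)\}/2$, so that $H(r)=\ell$. For $u^2\ge L$,

$$c\,u^{-2}e^{-H(u)}\le P(\chi^2_L\ge u^2)\le e^{-H(u)} .$$

The upper bound is Chernoff's. For the lower bound, Stirling's formula shows that the density of $\chi^2_L$ is at least $cx^{-1}e^{-H(\sqrt x)}$. Integrate over $[u^2,u^2+1]$, where the derivative of $x\mapsto H(\sqrt x)$ is at most $1/2$. By (a), $H'(u)=u-L/u\ge3t/(4r)\ge\sqrt\ell$ for $u\ge r-2w$. Since $w\sqrt\ell=\ell^{1/4}$, (b) follows.

(c) Here $s\le t/2$ and $t^-\ge3t/4$. Chebyshev's inequality gives $1-F^-\le32(L+t)/t^2\le16/\ell$.

(d) If $s\le4t$, then $D^+\le4st/(t+L)$. By (a), this is at most $64\ell$ and at most $8s\sqrt{\ell/L}$. If $s>4t$, then $s-t^+\ge s/2$, and Chebyshev's inequality gives $D^+\le16$, while $s\sqrt{\ell/L}\ge\ell$. In both cases

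$$D^+\le C\min\big(s,\ \ell,\ s\sqrt{\ell/L}\big),$$

which gives the claims for $D^+$. The term $\Lambda$ is at most $\log(1+\ell)$ and vanishes unless $s>\ell$. If $s>\ell$ and $L\ge\ell^2$, then $q\ge\ell/2$. This gives the claims for $\Lambda$.

(e) Let $y=\theta+z\in\mathbb R^L$ with $\|\theta\|^2=s$, and put $F(u)=P(\|y\|\le u)$. Apply the divergence theorem to the vector field $y$ times the density of $y$, and then use Hölder's inequality:

$$uF'(u)=E\big[\mathbf 1\{\|y\|\le u\}\,(L-\|z\|^2-\langle\theta,z\rangle)\big]\le C\sqrt{s+L}\;F(u)^{7/8}.$$

If $s\le16r^2$, it follows that

$$F^+-F^-\le Cw(F^+)^{7/8}\le C\ell^{-1/8}(F^++1/\ell).$$

In this case $s/\ell\le C(s\wedge L)\le Cq$ by (a), and (e) follows on multiplying by $s^2/(s+L)$.

If $s>16r^2$, then $r+2w\le\sqrt s/2$, so $F^+\le e^{-s/8}$. Then $D^+\le se^{-s/8}\le C/\ell$, while $q\ge1/2$. ∎

Call $\delta$ a *shrinker* if $\delta_i(y)=a_i(y)y_i$, where each $a_i$ takes values in $[0,1]$ and is locally Lipschitz with a polynomially bounded gradient. All estimators in Section 3.3 are shrinkers. The formula of Stein (1981) can be written

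$$E\|\delta-\theta\|^2=\|\theta\|^2-E\,\Gamma\delta,\qquad\Gamma\delta=2\langle y,\delta\rangle-\|\delta\|^2-2\operatorname{div}\delta . \tag{5}$$

The next lemma is the analogue for (5) of the IMS localization formula for Schrödinger operators; see Simon (1983).

**Lemma 2.** *Let $\delta^0,\delta^1$ be shrinkers, let $h$ be $K$-Lipschitz, and put $p=\omega(h)$. Almost everywhere,*

$$\Gamma\big(p\delta^1+(1-p)\delta^0\big)\ge p\,\Gamma\delta^1+(1-p)\Gamma\delta^0-\pi^2K^2\,\mathbf 1\{1<h<2\}.$$

*Proof.* Put $\Delta=\delta^1-\delta^0$. The left side equals

$$p\,\Gamma\delta^1+(1-p)\Gamma\delta^0+p(1-p)\|\Delta\|^2-2\langle\nabla p,\Delta\rangle .$$

We have $\omega'=\pi\sqrt{\omega(1-\omega)}$, so the last two terms vanish unless $1<h<2$. With $x=\sqrt{p(1-p)}\,\|\Delta\|$, their sum is at least $x^2-2\pi Kx\ge-\pi^2K^2$. ∎

**Lemma 3.** *For every $A\subset W$ and every model $m$ allowed for $A$,*

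$$\Gamma\delta^A\ge G_m+8\log\nu_A(m)-8 .$$

*Proof.* We first show that $\sum_m\nu_A(m)\le e$. Fix the numbered boxes, and go through the anchors in a fixed order. At an anchor not covered by the boxes listed so far, either declare that it stays uncovered, or list the starred box that contains it. The weights of these alternatives sum to at most

$$\frac12+2^{-d-1}\Big(\sum_{k\ge1}k^{-2}\Big)^d\le1 .$$

Each choice of starred boxes arises from exactly one sequence of decisions, so the total weight of these choices is at most $1$. There are at most $V^3$ pairs of a box and a number. Hence $\sum_m\nu_A(m)\le(1+V^{-3})^{V^3}\le e$.

The rest is the usual computation for exponential weights. Let $\mu$ be the probability distribution on models proportional to $\nu_A(m)e^{G_m/8}$. Differentiation gives

$$\Gamma\delta^A=E_\mu G+\sum_iy_i^2\Big\{\operatorname{Var}_\mu(a_i)-\tfrac12\operatorname{Cov}_\mu(a_i,\,2a_i-a_i^2)\Big\}.$$

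Each term in braces is nonnegative, because $2a-a^2$ is $2$-Lipschitz on $[0,1]$. Also

$$E_\mu G=8\log\sum_m\nu_A(m)e^{G_m/8}+8E_\mu\log(\mu/\nu_A).$$

By Jensen's inequality the last term is at least $-8\log\sum_m\nu_A(m)\ge-8$. ∎

**Proof of Theorem 1.** We prove the more precise inequality

$$E\|\hat\theta^*-\theta\|^2\le\sum_{B\in\mathcal P}\Psi_B+CV^3e^{-\ell^{1/4}},\qquad\Psi=(1+C\ell^{-1/2})\rho^++C\Lambda . \tag{6}$$

By Lemma 1(e), it implies (4). The main step is to show that, for any partition of a window $W$ into boxes $B$,

$$E\|\delta_W-\theta_W\|^2\le\sum_B\Psi_B+CV^3n^{-1}e^{-\ell^{1/4}} . \tag{7}$$

*A pointwise bound.* Call a box of this partition *strong* if $s_B>\ell$, and *weak* otherwise. Call it *short* if $|B|\le\ell^{1/4}$. For a short strong box put $a_B=1$. For any other strong box, let $a_B$ be $a^*=s/(s+L)$ rounded up to a multiple of $1/V$. Put

$$G_B=a_B(2-a_B)\|y_B\|^2-2a_B|B| .$$

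Then

$$EG_B=\frac{s^2}{s+L}-(s+L)(a_B-a^*)^2\ge\frac{s^2}{s+L}-1 . \tag{8}$$

Indeed, for a short strong box the subtracted term is $L^2/(s+L)\le1$. For the others it is at most $(s+L)(1-a^*)/V=L/V\le1$.

Given $A$ with $p_A>0$, apply Lemma 3 to the model formed by the strong boxes. Give a star to each short one that meets $A$, and the label $a_B$ to the rest. Such a set $A$ contains every $i$ with $|y_i|\ge2/w$, and no $i$ with $|y_i|\le1/w$. A strong box therefore contributes to $-8\log\nu_A(m)$ at most

$$\kappa_B=C\Lambda_B+C(\log\ell)\,\mathbf 1\Big\{B\text{ is short and }\max_{i\in B}|y_i|<2/w\Big\}.$$

Here we used $\log V\le C\Lambda_B$ for strong boxes that are not short. A short strong box has a coordinate with $|\theta_i|\ge\ell^{3/8}$, whereas $2/w=2\ell^{1/4}$. Hence $E\kappa_B\le C\Lambda_B$.

Let $Q$ be the number of $i\in W$ with $|y_i|>1/w$, and let $Q'$ be the number of these that lie in weak boxes. Apply Lemma 2 successively to the functions $w|y_i|$, $i\in W$, and then to $g/w$. Since $g$ is $1$-Lipschitz, we obtain

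$$\Gamma\delta_W\ge\omega(g/w)\Big\{\sum_{B\text{ strong}}(G_B-\kappa_B)-8Q'-\pi^2w^2Q-8\Big\}-\pi^2\sqrt\ell\;\mathbf 1\{w<g<2w\}. \tag{9}$$

*Windows with $s_W\le\ell/2$.* There are no strong boxes, so (5) and (9) bound the risk by $s_W+CV\,P_\theta(g>w)$. By Lemma 1(b),

$$p_0:=P_0(g>w)\le V^2n^{-1}e^{-\ell^{1/4}}\le n^{-1}.$$

Let $Z=dP_\theta/dP_0$ on the window, so that $E_0Z^k=e^{k(k-1)s_W/2}$. If $s_W\le n^{-1/8}$, the inequality $Z\le2+(Z-1)^4$ gives

$$P_\theta(g>w)\le2p_0+e^{6s_W}-4e^{3s_W}+6e^{s_W}-3\le2p_0+Cs_W^2 .$$

If $n^{-1/8}<s_W\le\ell/2$, the Cauchy–Schwarz inequality gives $P_\theta(g>w)\le(p_0e^{s_W})^{1/2}\le n^{-1/4}$.

In both cases $P_\theta(g>w)\le2p_0+Cn^{-1/8}s_W$. The risk is thus at most $(1+CVn^{-1/8})s_W+CVp_0$. By Lemma 1(c),

$$s_B\le(1+C/\ell)\rho_B^+\qquad\text{for every weak box}, \tag{10}$$

and (7) follows.

*Windows with $s_W>\ell/2$.* Every box of the partition satisfies $P(g<2w)\le F_B^+$. Both $\omega(g/w)$ and $G_B$ are nondecreasing functions of the independent variables $|y_i|$. Such functions are nonnegatively correlated (Harris (1960)). With (8), this gives for each strong box

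$$E[\omega(g/w)G_B]\ge E\omega(g/w)\cdot EG_B\ge(1-F_B^+)\frac{s_B^2}{s_B+|B|}-1=s_B-\rho_B^+-1 .$$

By (5), (9) and (10), the risk is at most

$$(1+C/\ell)\sum_B\rho_B^++C\sum_B\Lambda_B+8EQ'+\pi^2w^2EQ+8+\pi^2\sqrt\ell\,P(g<2w).$$

The last term is at most $C\ell^{-1/2}\sum_B\rho^+_B$, because

$$\frac\ell2\,P(g<2w)\le\sum_Bs_BF_B^+\le\sum_B\rho_B^+ .$$

Next, $P(|y_i|>1/w)\le\mathbf 1\{|\theta_i|>1/(2w)\}+2e^{-\sqrt\ell/8}$, and $Ve^{-\sqrt\ell/8}\le C$. Therefore

$$EQ'\le4w^2\sum_{B\text{ weak}}s_B+C,\qquad EQ\le\sum_B(s_B\wedge|B|)+C .$$

Since $w^2=\ell^{-1/2}$, these terms contribute at most $C\ell^{-1/2}\sum_B\rho_B^++C$.

It remains to absorb an additive constant. If there is a strong box, then $\sum_B\Lambda_B\ge\log2$. If there is none, then $\sum_B\rho_B^+\ge\ell/4$ by (10). This proves (7).

*Averaging over shifts.* For a fixed shift, the windows cut the boxes of $\mathcal P$ into pieces, which are again boxes. Apply (7) to these pieces and sum over the at most $n$ windows. A box $B$ that is not cut contributes $\Psi_B$.

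Since $q=\min_a\{a^2L+(1-a)^2s\}$, the values of $q$ for the pieces of $B$ sum to at most $q_B$. A box that is cut into pieces $B'$ therefore contributes at most

$$(1+C\ell^{-1/2})q_B+C\sum_{B'}(D^+_{B'}+\Lambda_{B'}).$$

By Lemma 1(d), the pieces with $|B'|\ge\ell^2$ contribute at most $C\ell^{-1/2}q_B$ to the last sum. Each smaller piece contributes at most $C(s_{B'}\wedge\ell)\le C\ell\sum_{i\in B'}(\theta_i^2\wedge1)$.

A point $i$ can lie in a piece $B'\ne B$ with $|B'|<\ell^2$ only if it is within distance $\ell^2$ of a face of its grid cube. This happens for a fraction at most $C\ell^2/M\le C\ell^{-2}$ of the shifts. The average contribution of the small pieces is thus at most

$$C\ell^{-1}\sum_{i\in B}(\theta_i^2\wedge1)\le C\ell^{-1}q_B .$$

By convexity, the risk of $\hat\theta^*$ is at most the average risk over the shifts. This proves (6), with larger constants in $\Psi$. ∎

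**Proof of Theorem 2.** The risk bound follows from Theorem 1 and Parseval's identity. The estimator is zero unless $\|y_B\|>r_{|B|}+w$ for some box with all sides at most $M$. There are at most $nV$ such boxes. When $f=0$, Lemma 1(b) bounds the probability of this event by $Ve^{-\ell^{1/4}}\to0$. ∎

**Proof of Theorem 3.** Write $R(L,s)$ for the minimax risk. By Lemma 1(e), it is enough to prove

$$R(L,s)\ge(1-C\ell^{-1/2})\rho^--1 . \tag{11}$$

Assume $s>0$. Choose $J$ uniformly from $\{1,\ldots,N\}$, and let $\theta_{B_J}$ be uniform on the sphere of radius $\sqrt s$. For a single block this is the classical spherical prior; see Marchand (1993).

Let $h(x)=Ee^{xU}$, where $U$ is a coordinate of a uniform unit vector in $\mathbb R^L$. Put $x_j=\sqrt s\,\|y_{B_j}\|$. The posterior probability of $J=j$ is $p_j=h(x_j)/\sum_ih(x_i)$. Given $J=j$, the posterior mean has norm $u_j=\sqrt s\,h'(x_j)/h(x_j)\le\sqrt s$. Bounding the minimax risk by the Bayes risk gives

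$$R(L,s)\ge s-\sum_jE\,p_j^2u_j^2=s-E\,p_Ju_J^2 . \tag{12}$$

*The size of the posterior mean.* Put $k=L-1$ and $S=\|y_{B_J}\|^2$, so that $S\sim\chi_L^2(s)$. The function $h$ satisfies $h''+kh'/x=h$ and $h''h\ge(h')^2$. Hence

$$u_J^2+\frac{k\,u_J}{\sqrt S}\le s ,$$

which is a form of a bound of Amos (1974) for ratios of Bessel functions.

Suppose $L\ge2$. Then $u_J^2\le v(S)$, where $v$ is the inverse of the increasing convex function $x\mapsto k^2x/(s-x)^2$ on $[0,s)$. Thus $v$ is increasing and concave. Logarithmic differentiation gives $v'(S)\le(s-v(S))/(2S)$. At $S_0=s+k$ we have

$$v(S_0)=\frac{s^2}{s+k}\le\frac{s^2}{s+L}+1,\qquad s-v(S_0)\le q,\qquad 2S_0\ge s+L .$$

The tangent line at $S_0$ now yields

$$u_J^2\le\frac{s^2}{s+L}+1+\frac{q}{s+L}(S-S_0)_+ .$$

This also holds for $L=1$, because $u_J^2\le s$. Moreover $E(S-S_0)_+\le1+\frac12\sqrt{2L+4s}\le2\sqrt{s+L}$. Substitution in (12) gives

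$$R(L,s)\ge q\Big(1-\frac2{\sqrt{s+L}}\Big)+\frac{s^2}{s+L}(1-Ep_J)-1 . \tag{13}$$

If $L\ge\ell^2$, then (11) follows from (13) and Lemma 1(d).

*The posterior probability of the true block.* Let $L<\ell^2$. Let $X$ count the indices $j\ne J$ with $\|y_{B_j}\|\ge r-2w$. It is independent of $S$ and binomial with parameters $N-1$ and $p=P(\chi^2_L\ge(r-2w)^2)$. By Lemma 1(a) and (b),

$$Np\ge c\,\ell^{-4}e^{\ell^{1/4}}\ge\ell .$$

Since $h$ is increasing on $[0,\infty)$, we have $p_J\le1/(1+X)$ on the event $\sqrt S\le r-2w$. Also $E(1+X)^{-1}\le1/(Np)$. Therefore

$$1-Ep_J\ge(1-1/\ell)F^- .$$

If $s+L\ge\ell$, this and (13) give (11). If $s+L<\ell$, then (12) and Lemma 1(c) give $R(L,s)\ge s(1-Ep_J)\ge(1-C/\ell)s$, which again gives (11). ∎

**Proof of Proposition 1.** Suppose that such estimators exist. Let $\theta_1\sim N(0,T^2)$, let $\theta_2=b\in\{0,2\}$, and set the other coordinates to zero. Write $E_b$ for the joint expectation.

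For fixed $n$ and $L$, the function $\rho_n(L,s)$ is bounded and tends to $L$ as $s\to\infty$. Let $T=T_n\to\infty$ sufficiently fast. The partition into single points bounds the average risk by $1+o(1)$ when $b=0$. A partition containing $\{1,2\}$ bounds it by $2+o(1)$ when $b=2$. In each case the first coordinate contributes at least $T^2/(1+T^2)$. Hence

$$E_0\hat\theta_2^2=o(1),\qquad E_2(\hat\theta_2-2)^2\le1+o(1).$$

The likelihood ratio between the two laws of $y$ has second moment $e^4$, so $|E_2\hat\theta_2|\le e^2(E_0\hat\theta_2^2)^{1/2}\to0$. Then $E_2(\hat\theta_2-2)^2\ge4-o(1)$, a contradiction. ∎

**Proof of Theorem 4.** Put $K_n^*(L)=\sup_{s>0}\Psi(L,s)/(s\wedge L)$. The risk inequality follows from (6). We may take the constants in $\Psi$ at least as large as those for $d=1$, and relabel the $B_j$ as intervals. Then $K_n\le K_n^*$, so it suffices to bound $K_n^*$ from above and $K_n$ from below. We use two facts:

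$$LK_n(L)+2\ge R(L,s)\quad\text{for every }s,\qquad\Psi\le(1+o(1))s\quad\text{uniformly}. \tag{14}$$

Fix $\zeta\in(0,1)$. It will tend to zero after $n\to\infty$.

(i) The minimax risk over $\mathbb R^{NL}$ is $NL$, so $K_n(L)\ge1-2/(NL)=1-o(1)$. At $s=(1-\zeta)t$, Chebyshev's inequality and Lemma 1(a) give $F^-\to1$ uniformly in $L$. By (11) and (14), $LK_n(L)\ge(1-\zeta-o(1))t$.

For the upper bound, (14) handles $s\le\max(L,(1+\zeta)t)$. If $s\ge(1+\zeta)t$, then $s-t^+\ge\zeta s/4$, and Chebyshev's inequality gives

$$\rho^+\le L+64/\zeta^2 . \tag{15}$$

Since $t\ge2\ell$ and $\Lambda\le\log(1+\ell)$, part (i) follows.

(ii) Constants may now depend on $\gamma$. We have $t\asymp\ell$, $t\ge(1+c)L$ and $t^\pm=t+O(\ell^{1/4})$. Put $b=\sqrt{(2L+4t)\log\ell}$.

By infinite divisibility, $\chi^2_L(s)$ is a sum of $\lceil L+s\rceil$ i.i.d. variables with variances in $[1,4]$ and uniformly bounded fourth moments. The Berry–Esseen theorem gives, for $s\ge t/2$,

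$$F^\pm=\Phi\Big(\frac{t^\pm-s}{\sqrt{2L+4s}}\Big)+O(\ell^{-1/2}). \tag{16}$$

At $s=t-(1+\zeta)b$, the argument of $\Phi$ is at least $\sqrt{\log\ell}$, so $1-F^-=O(\ell^{-1/2})$. By (11) and (14),

$$LK_n(L)\ge t-(1+\zeta)b-O(\sqrt\ell).$$

For the upper bound we show that $\rho^+\le t-(1-\zeta)b$ for all $s$. Recall that $\rho^+=s-(1-F^+)s^2/(s+L)$. There are four ranges.

1. If $s\le t-(1-\zeta)b$, use $\rho^+\le s$.
2. If $t-(1-\zeta)b<s\le t^+$, the argument of $\Phi$ in (16) is at most $(1-\zeta/2)\sqrt{\log\ell}$. Hence $1-F^+\ge\ell^{-1/2+\zeta/4}$, and $\rho^+\le t^+-c\,\ell^{1/2+\zeta/4}\le t-b$.
3. If $t^+<s\le1.1t$, then $F^+\le2/3$ and $s\ge L$. Hence $\rho^+\le5s/6\le11t/12$.
4. If $s>1.1t$, then (15) with $1/10$ in place of $\zeta$ gives $\rho^+\le L+C\le(1-c)t$.

As $b=o(t)$, the claim holds in every range. It follows that $\Psi\le t-(1-\zeta)b+O(\sqrt\ell)$ for all $s$. For $s\le L$, (14) also gives $L\Psi/s\le(1+o(1))L\le(1-c)t$. Therefore

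$$LK_n^*(L)\le t-(1-\zeta)b+O(\sqrt\ell).$$

Since $\sqrt\ell=o(b)$, part (ii) follows. ∎
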